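\documentclass[onecolumn,11pt]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,array,times}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\kSE}{k_{\textup{SE}}}
\newcommand{\kMat}{k_{\textup{Mat\'ern}}}
\newcolumntype{L}[1]{>{\raggedright\arraybackslash}p{#1}}

\title{A Short Proof of the Regret Lower Bounds for\\ Noisy Gaussian Process Bandit Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the maximization of an unknown function from noisy point evaluations, when the function has bounded norm in a reproducing kernel Hilbert space (RKHS). We give a short proof of the lower bounds of Scarlett, Bogunovic, and Cevher on simple and cumulative regret for the squared exponential and Mat\'ern kernels, including their dependence on the norm bound $B$ and the noise variance $\sigma^2$.

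The hard function is the Fourier transform of an indicator function, translated to a uniformly random location. Plancherel's identity and the inequality $e^u \ge 1+u$ show that the expected regret per round over $T$ rounds is at least $\frac{\sigma}{4}\sqrt{M/T}$ whenever $M \ge 20$, where $M$ is the volume of the set on which the kernel's spectral density is at least $\sigma^2/(B^2T)$. For each of the two kernels, it then remains only to compute the volume of a ball.
\end{abstract}

\section{Introduction}

In the non-Bayesian form of Gaussian process bandit optimization, an algorithm searches for the maximum of a function using noisy evaluations at points of its choice. It knows only that the function lies in a given ball of an RKHS. Scarlett, Bogunovic, and Cevher \cite{SBC} proved lower bounds on the regret of every such algorithm for the squared exponential (SE) and Mat\'ern kernels, and these bounds have become a standard benchmark.

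Their proof hides a peak in one cell of a grid. For the SE kernel, every function in the RKHS is analytic, so the peak must leak into the other cells. Much of the argument goes into designing a peak with rapidly decaying tails, estimating its norm, and adding up the leakage cell by cell.

In this paper, we show that this work can be avoided. If the peak is placed uniformly at random, its leakage is controlled by its $L^2$ norm, which can be read from its Fourier transform. Rapid decay is then unnecessary, so the transform can be constant on the frequencies that are cheap in the RKHS norm and zero elsewhere. This choice also makes the norm estimate immediate. One calculation then covers both kernels and both notions of regret.

\subsection{Setup} \label{sec:setup}

Let $D=[0,1]^d$, let $k$ be a kernel on $D$ with RKHS norm $\|\cdot\|_k$, and write $\Fc_k(B)=\{f:\|f\|_k\le B\}$ for $B>0$. In rounds $t=1,\dotsc,T$, an algorithm uses its past observations to choose $x_t\in D$ and receives $y_t=f(x_t)+z_t$. The $z_t$ are independent $N(0,\sigma^2)$ variables with $\sigma>0$. After the last round, the algorithm recommends a point $x^{(T)}\in D$. It may be randomized, and it may know $k$, $B$, $\sigma$, and $T$. Its performance is measured in two ways:
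\begin{itemize}
\item \textbf{Simple regret:} $r^{(T)}=\max_D f-f(x^{(T)})$.
\item \textbf{Cumulative regret:} $R_T=\sum_{t=1}^T\big(\max_D f-f(x_t)\big)$.
\end{itemize}
We write $\EE_f$ for expectation when the unknown function is $f$.

We consider kernels of the form
\begin{equation}
k(x,x')=\int_{\RR^d}e^{2\pi i\xi\cdot(x-x')}K(\xi)\,d\xi, \label{eq:spectral}
\end{equation}
where the \emph{spectral density} $K$ is nonnegative, even, and integrable. The two kernels of interest are
\[
\kSE(x,x')=\exp\Big(-\frac{\|x-x'\|^2}{2l^2}\Big),
\qquad
\kMat(x,x')=\frac{2^{1-\nu}}{\Gamma(\nu)}s^{\nu}\mathcal{K}_\nu(s),
\quad s=\frac{\sqrt{2\nu}\,\|x-x'\|}{l},
\]
where $l,\nu>0$ and $\mathcal{K}_\nu$ is the modified Bessel function of the second kind. Their spectral densities are \cite[Sec.~4.2]{RW}
\begin{equation}
K_{\textup{SE}}(\xi)=(2\pi l^2)^{d/2}e^{-2\pi^2l^2\|\xi\|^2},
\qquad
K_{\textup{Mat\'ern}}(\xi)=c_0\Big(\frac{2\nu}{l^2}+4\pi^2\|\xi\|^2\Big)^{-(\nu+d/2)}, \label{eq:densities}
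\end{equation}
with $c_0=c_0(d,l,\nu)>0$.

\subsection{Related Work} \label{sec:related}

Bull \cite{Bull} proved noiseless lower bounds for the Mat\'ern kernel using bumps with disjoint supports. The noisy bounds are due to \cite{SBC}, from which we take the idea of translating a band-limited peak. As in that paper, we compare the algorithm's behavior with its behavior on the zero function, a method that goes back to Auer et al.\ \cite{Auer}.

Cai and Scarlett \cite{CS} simplified the testing step of \cite{SBC} using an inequality of Kaufmann et al.\ \cite{KCG}, and improved the dependence on the error probability. For the Mat\'ern kernel, they simplified further by using Bull's bumps. For the SE kernel, their proof retains the construction, the norm estimate, and the lattice-sum lemma of \cite{SBC}. Lee and Javidi \cite{LJ} treated other kernels by relating spectral decay to H\"older and Besov smoothness. Iwazaki \cite{Iwa} used spherical harmonics to obtain a stronger SE bound on the sphere.

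The closest work to ours is that of Ma and Scarlett \cite{MS}, who bound the cumulative regret for general kernels in terms of an effective dimension at level $\sigma^2/(B^2T)$. Their core argument already uses a randomly located peak with the three properties in our Lemmas \ref{lem:peak} and \ref{lem:norm}, and our Lemma \ref{lem:regret} is a variant of their change-of-measure step. They obtain the three properties from a regularized $D$-optimal design on a finite approximation of the domain. Explicit rates then follow by comparing the effective dimension with the information gain and invoking the estimates of Janz, Akhavan, and Tsybakov \cite{JAT}. This route is more general than ours, and for the SE kernel it improves on \cite{SBC}, giving $\Omega\big(\sqrt{T(\log T/\log\log T)^d}\big)$. We do not reprove that improvement. Our contribution is an explicit family for which the three properties, and the rates of \cite{SBC}, can be checked directly in a few lines.

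The remaining ingredients also have precedents. The volume of a level set of $K$ appears in Widom's eigenvalue asymptotics \cite{Widom}, although we use no eigenvalues. Lattimore and Hao \cite{LH}, among others, prove bandit lower bounds by a direct change of measure in place of Pinsker's inequality.

\section{Main Results} \label{sec:results}

Throughout, implied constants and the thresholds meant by ``sufficiently small'' depend only on $(d,l,\nu)$. In particular, they do not depend on $B$, $\sigma$, $\epsilon$, or $T$. The first two theorems are Theorems 1 and 2 of \cite{SBC}, with the exponents of its corrected arXiv version.

\begin{theorem} \label{thm:simple}
\emph{(Simple Regret)}
Let $\epsilon>0$, with $\epsilon/B$ sufficiently small. If a $T$-round algorithm satisfies $\EE_f[r^{(T)}]\le\epsilon$ for all $f\in\Fc_k(B)$, then
\begin{align}
T&=\Omega\bigg(\frac{\sigma^2}{\epsilon^2}\Big(\log\frac B\epsilon\Big)^{d/2}\bigg) &&\text{for } k=\kSE, \label{eq:simple_se}\\
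T&=\Omega\bigg(\frac{\sigma^2}{\epsilon^2}\Big(\frac B\epsilon\Big)^{d/\nu}\bigg) &&\text{for } k=\kMat. \label{eq:simple_mat}
\end{align}
\end{theorem}

\begin{theorem} \label{thm:cumulative}
\emph{(Cumulative Regret)}
If $\sigma/(B\sqrt T)$ is sufficiently small, then every algorithm satisfies
\begin{align}
\sup_{f\in\Fc_k(B)}\EE_f[R_T]&=\Omega\Bigg(\sqrt{T\sigma^2\Big(\log\frac{B^2T}{\sigma^2}\Big)^{d/2}}\Bigg) &&\text{for } k=\kSE, \label{eq:cum_se}\\
\sup_{f\in\Fc_k(B)}\EE_f[R_T]&=\Omega\Big(B^{\frac{d}{2\nu+d}}\sigma^{\frac{2\nu}{2\nu+d}}T^{\frac{\nu+d}{2\nu+d}}\Big) &&\text{for } k=\kMat. \label{eq:cum_mat}
\end{align}
\end{theorem}

All four bounds follow from one statement. For $\lambda>0$, define
\[
M(\lambda)=\operatorname{vol}\{\xi\in\RR^d:K(\xi)\ge\lambda\},
\]
which is finite because $K$ is integrable.

\begin{theorem} \label{thm:general}
\emph{(Level-Set Bound)}
Let $k$ be any kernel of the form \eqref{eq:spectral}. If $M(\lambda)\ge20$ and $T\le\sigma^2/(B^2\lambda)$, then every algorithm satisfies
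\[
\sup_{f\in\Fc_k(B)}\EE_f[r^{(T)}]\ge\frac B4\sqrt{\lambda M(\lambda)},
\qquad
\sup_{f\in\Fc_k(B)}\EE_f[R_T]\ge\frac{TB}4\sqrt{\lambda M(\lambda)}.
\]
\end{theorem}

\textbf{Comparison to Existing Proofs:}
Table \ref{tbl:compare} lists what each approach needs in order to reach the rates above. Apart from elementary inequalities, we use three textbook facts: the formulas \eqref{eq:densities}, Plancherel's identity, and the description of an RKHS by a feature map. The proof involves no discretization, tail estimate, optimal design, or information-theoretic inequality.

\begin{table}[ht]
\centering
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|L{2.4cm}|L{4.3cm}|L{4.0cm}|L{3.1cm}|}
\hline
Step & \cite{SBC} and \cite{CS} & \cite{MS} with \cite{JAT} & This paper \\
\hline\hline
Hard functions & Transform of a smooth bump, placed on a grid & Optimal design on a finite approximation of $D$ & Transform of an indicator \\
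\hline
Control of leakage & Tail decay and lattice sums of cell-wise maxima & Optimality conditions of the design & Plancherel's identity \\
\hline
Change of measure & Divergence chain rule, with Pinsker or data processing & Divergence chain rule, with Pinsker & $e^u\ge1+u$ and Cauchy--Schwarz \\
\hline
Work specific to the kernel & Norm estimate, and an implicit equation for the peak height & Estimates of the information gain & Volume of a ball \\
\hline
\end{tabular}
\medskip
\caption{Ingredients of the proofs. For the Mat\'ern kernel alone, \cite{CS} can also avoid leakage by using disjoint bumps. \label{tbl:compare}}
\end{table}

\section{Construction of a Continuous Ensemble of Functions} \label{sec:ensemble}

Fix $\lambda>0$ with $M(\lambda)>0$, and set
\[
S=\{\xi:K(\xi)\ge\lambda\},\qquad M=M(\lambda),\qquad a=\frac B2\sqrt{\lambda M}.
\]
For each $\theta\in D$, define
\begin{equation}
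f_\theta(x)=\frac aM\int_S e^{2\pi i\xi\cdot(x-\theta)}\,d\xi. \label{eq:f}
\end{equation}
This function is real because $S=-S$. For example, when $d=1$, both of our kernels give the sinc function $f_\theta(x)=a\frac{\sin(\pi M(x-\theta))}{\pi M(x-\theta)}$.

\begin{lemma} \label{lem:peak}
For all $x,\theta\in D$, we have $|f_\theta(x)|\le a=f_\theta(\theta)$. Moreover, for all $x\in D$,
\begin{equation}
\int_D f_\theta(x)^2\,d\theta\le\frac{a^2}M. \label{eq:mean_square}
\end{equation}
\end{lemma}

\begin{proof}
The integrand in \eqref{eq:f} has modulus one, and it equals one when $x=\theta$. This gives the first claim. As a function of $x-\theta\in\RR^d$, the expression \eqref{eq:f} is the inverse Fourier transform of $\frac aM\one_S$. By Plancherel's identity, the integral of its square over all $\theta\in\RR^d$ is $(a/M)^2M$, which gives \eqref{eq:mean_square}.
\end{proof}

\section{Bounding the RKHS Norm} \label{sec:norm}

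We recall the feature-map description of an RKHS \cite[Thm.~4.21]{SC}. If $\Hc$ is a real Hilbert space and $k(x,x')=\langle\phi_x,\phi_{x'}\rangle$ for vectors $\phi_x\in\Hc$, then for each $w\in\Hc$, the function $x\mapsto\langle w,\phi_x\rangle$ on $D$ belongs to the RKHS of $k$ and has norm at most $\|w\|$.

\begin{lemma} \label{lem:norm}
For every $\theta\in D$, we have $f_\theta\in\Fc_k(B)$.
\end{lemma}

\begin{proof}
Let $\Hc$ consist of the complex-valued functions in $L^2(K(\xi)\,d\xi)$, with the real inner product $\langle g,h\rangle=\operatorname{Re}\int g\bar hK\,d\xi$. By \eqref{eq:spectral}, we may take $\phi_x(\xi)=e^{2\pi i\xi\cdot x}$. Let $w$ equal $\frac{a}{MK}\phi_\theta$ on $S$ and zero elsewhere. Then $\langle w,\phi_x\rangle=f_\theta(x)$, and since $K\ge\lambda$ on $S$,
\[
\|f_\theta\|_k^2\le\|w\|^2=\frac{a^2}{M^2}\int_S\frac{d\xi}{K(\xi)}\le\frac{a^2}{\lambda M}=\frac{B^2}4. \qedhere
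\]
\end{proof}

\section{Bounding the Regret} \label{sec:regret}

\subsection{An Auxiliary Lemma and the Proof of Theorem \ref{thm:general}}

Fix an algorithm, and draw $\theta$ uniformly from $D$. Let $\PP$ be the law of $(\theta,x_1,y_1,\dotsc,x_T,y_T,x^{(T)})$ when the algorithm is run on $f_\theta$. Let $\PP_0$ be the law when it is run on the zero function, independently of $\theta$. Denote the corresponding expectations by $\EE$ and $\EE_0$, and set
\[
v=\frac{Ta^2}{M\sigma^2}=\frac{TB^2\lambda}{4\sigma^2}.
\]

\begin{lemma} \label{lem:regret}
If $\hat x$ is any one of the points $x_1,\dotsc,x_T,x^{(T)}$, then
\[
\EE[a-f_\theta(\hat x)]\ge a\bigg(1-\sqrt{\frac{1+v}M}-v\bigg).
\]
\end{lemma}

\begin{proof}
Under $\PP_0$, the chosen points are independent of $\theta$, so \eqref{eq:mean_square} gives
\begin{equation}
\EE_0[f_\theta(\hat x)^2]\le\frac{a^2}M \label{eq:null}
\end{equation}
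for each choice of $\hat x$. The algorithm follows the same rule under both laws, so only the Gaussian densities of the observations contribute to the likelihood ratio:
\[
\frac{d\PP}{d\PP_0}=e^{Z-V/2},
\qquad
Z=\frac1{\sigma^2}\sum_{t=1}^Tf_\theta(x_t)y_t,
\qquad
V=\frac1{\sigma^2}\sum_{t=1}^Tf_\theta(x_t)^2.
\]
Under $\PP_0$, the observation $y_t$ is $N(0,\sigma^2)$ and is independent of $(\theta,x_1,y_1,\dotsc,y_{t-1},x_t)$. The summands of $Z$ are therefore centered and uncorrelated. Together with \eqref{eq:null}, this yields
\begin{equation}
\EE_0[Z]=0,\qquad \EE_0[Z^2]=\EE_0[V]\le v. \label{eq:moments}
\end{equation}
Consequently,
\begin{align}
\EE[a-f_\theta(\hat x)]
&=\EE_0\big[(a-f_\theta(\hat x))\,e^{Z-V/2}\big] \nonumber\\
&\ge\EE_0\big[(a-f_\theta(\hat x))(1+Z-V/2)\big] \label{eq:step1}\\
&\ge a-\EE_0\big[f_\theta(\hat x)(1+Z)\big]-av \label{eq:step2}\\
&\ge a-\frac a{\sqrt M}\sqrt{1+v}-av, \label{eq:step3}
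\end{align}
where:
\begin{itemize}
\item \eqref{eq:step1} uses $e^u\ge1+u$ and $a-f_\theta(\hat x)\ge0$;
\item \eqref{eq:step2} uses $a-f_\theta(\hat x)\le2a$, $V\ge0$, and \eqref{eq:moments};
\item \eqref{eq:step3} uses Cauchy--Schwarz, \eqref{eq:null}, and $\EE_0[(1+Z)^2]\le1+v$. \qedhere
\end{itemize}
\end{proof}

The hypotheses of Theorem \ref{thm:general} say that $M\ge20$ and $v\le\frac14$. Lemma \ref{lem:regret} then gives
\[
\EE[a-f_\theta(\hat x)]\ge a\Big(1-\frac14-\frac14\Big)=\frac a2=\frac B4\sqrt{\lambda M}.
\]
Since $\max_Df_\theta=a$, taking $\hat x=x^{(T)}$ gives $\EE[r^{(T)}]\ge a/2$, and summing over $\hat x=x_1,\dotsc,x_T$ gives $\EE[R_T]\ge Ta/2$. By Lemma \ref{lem:norm}, these expectations are averages over functions in $\Fc_k(B)$, so the suprema are at least as large. This proves Theorem \ref{thm:general}.

\subsection{Completion of the Proof of Theorem \ref{thm:simple}} \label{sec:simple}

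Solving $K(\xi)\ge\lambda$ in \eqref{eq:densities} shows that, as $\lambda\to0$, the set $S$ is a ball of radius $\Theta\big(\sqrt{\log(1/\lambda)}\big)$ for the SE kernel and $\Theta\big(\lambda^{-1/(2\nu+d)}\big)$ for the Mat\'ern kernel. Hence there are constants $c>0$ and $\lambda_0\in(0,1)$ such that for all $\lambda\le\lambda_0$, we have $M(\lambda)\ge20$ and
\begin{equation}
M(\lambda)\ge
\begin{cases}
c\,\big(\log\frac1\lambda\big)^{d/2} & \text{for } k=\kSE,\\[1mm]
c\,\lambda^{-d/(2\nu+d)} & \text{for } k=\kMat.
\end{cases} \label{eq:volume}
\end{equation}

Let $\eta=\epsilon/B$. If $\lambda\le\lambda_0$ and $\lambda M(\lambda)>16\eta^2$, then Theorem \ref{thm:general} shows that an algorithm with expected simple regret at most $\epsilon$ throughout $\Fc_k(B)$ must have
\begin{equation}
T>\frac{\sigma^2}{B^2\lambda}. \label{eq:T}
\end{equation}
We choose $\lambda$ as follows, first taking the constant $C$ large and then taking $\eta$ small enough that $\lambda\le\min\{\eta,\lambda_0\}$:
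\begin{itemize}
\item For the SE kernel, let $\lambda=C\eta^2(\log\frac1\eta)^{-d/2}$. Then \eqref{eq:volume} gives $\lambda M(\lambda)\ge cC\eta^2>16\eta^2$.
\item For the Mat\'ern kernel, let $\lambda=C\eta^{2+d/\nu}$. Then \eqref{eq:volume} gives $\lambda M(\lambda)\ge cC^{\frac{2\nu}{2\nu+d}}\eta^2>16\eta^2$.
\end{itemize}
With these choices, \eqref{eq:T} becomes \eqref{eq:simple_se} and \eqref{eq:simple_mat}, respectively.

\subsection{Completion of the Proof of Theorem \ref{thm:cumulative}} \label{sec:cumulative}

Take $\lambda=\sigma^2/(B^2T)$, which is at most $\lambda_0$ by assumption. Theorem \ref{thm:general} gives
\[
\sup_{f\in\Fc_k(B)}\EE_f[R_T]\ge\frac\sigma4\sqrt{T\,M\Big(\frac{\sigma^2}{B^2T}\Big)},
\]
and substituting \eqref{eq:volume} gives \eqref{eq:cum_se} and \eqref{eq:cum_mat}. This completes the proofs of the main results.

\subsection{High-Probability Regret Bounds} \label{sec:high_prob}

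The same moment bounds also recover the dependence on the error probability found in \cite{CS}. We use a conditional Jensen argument, as in \cite{KCG}. Fix $\delta\in(0,\frac12]$, and suppose that $M\ge20$ and $T\le\sigma^2\log(1/\delta)/(B^2\lambda)$, so that $v\le\frac14\log\frac1\delta$.

Let $U$ be either $f_\theta(x^{(T)})$ or $\frac1T\sum_tf_\theta(x_t)$, and let $A=\{U\le a/2\}$. Thus $A$ is the event $r^{(T)}\ge a/2$ in the first case and $R_T\ge Ta/2$ in the second. By \eqref{eq:null} and convexity, $\EE_0[U^2]\le a^2/M$, so Markov's inequality gives $\PP_0[A]\ge\frac45$. Using \eqref{eq:moments} and $Z\one_{A^c}\le\frac12(Z^2+\one_{A^c})$, we obtain
\[
\EE_0\big[(Z-V/2)\one_A\big]=-\EE_0[Z\one_{A^c}]-\tfrac12\EE_0[V\one_A]\ge-v-\tfrac1{10}.
\]
Jensen's inequality now gives
\[
\PP[A]=\PP_0[A]\,\EE_0\big[e^{Z-V/2}\,\big|\,A\big]\ge\tfrac45e^{-\frac54(v+\frac1{10})}\ge0.7\,\delta^{5/16}>\delta.
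\]
Hence, for some $\theta$, the event $A$ has probability greater than $\delta$ when the algorithm is run on $f_\theta$. The substitutions in Sections \ref{sec:simple} and \ref{sec:cumulative} then show that Theorems \ref{thm:simple} and \ref{thm:cumulative} also apply to regret guarantees that hold with probability at least $1-\delta$, with $\sigma^2$ replaced throughout by $\sigma^2\log\frac1\delta$.

\section{Conclusion}

We have derived the lower bounds of \cite{SBC} from a randomly translated function whose Fourier transform is constant on a level set of the spectral density. The kernel enters the resulting bound only through the volume of that set, so any other kernel of the form \eqref{eq:spectral} can be treated by estimating one volume.

This volume does not always give the best possible rate, as the stronger SE bounds of \cite{Iwa,MS} show. Our construction controls the $L^2$ norm of the peak on all of $\RR^d$, whereas only its values on $D$ matter. Lemma \ref{lem:regret} uses nothing about the ensemble beyond Lemma \ref{lem:peak}, so it applies equally to peaks designed to exploit this freedom.

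\end{document}
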